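# Third and higher order time discretization of box-constrained parabolic control problems on arbitrary time grids

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the control of the heat equation by finitely many time-dependent controls with box constraints. The problem is discretized variationally, with piecewise linear discontinuous Galerkin time stepping and finite elements in space. Springer and Vexler bounded the $L^2$ error of a post-processed control by $O(|\log k|^{1/2}k^3+h^2)$, under conditions on the data, the active set and the time grid. Keeping only their conditions on the data, and modifying the post-processing on the last time interval, we prove the bound $O(k^3+h^2)$, which is sharp in $k$. We then raise the order on the same grid by solving the discrete problem $\ell$ more times with an additional linear term. If this term is computed by a fixed number of time-stepping sweeps, the error is $O(k^{\min\{2\ell+3,\,3+s\}}+h^2)$ for control profiles in the domain of $(-\Delta)^s$, $s\ge\frac12$. The original conditions thus give order $7/2$. If it is computed by an ADI iteration with polylogarithmically many elliptic solves, the error is $O(k^{2\ell+3}+h^2)$ under the original conditions on the data. Both corrections require exact time integrals of the data and the controls: repeated integrals in the first case, convolutions with exponentials in the second.

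**Keywords** optimal control · heat equation · box constraints · discontinuous Galerkin method · post-processing · defect correction

**Mathematics Subject Classification** 49M25 · 65B05 · 65M15 · 65M60

## 1 Introduction

On a bounded convex polytope $\Omega\subset\mathbb R^d$, $d\le3$, and a time interval $I=(0,T)$, we minimize

$$J(q,u)=\frac12\int_I\|u-u_d\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_I|q|^2\,dt \tag{1a}$$

over controls $q\colon I\to\mathbb R^D$ and states $u$ that satisfy

$$\partial_tu-\Delta u=f+Gq\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=u_0, \tag{1b}$$

$$q^a\le q(t)\le q^b\quad\text{for almost all }t\in I. \tag{1c}$$

Here $\alpha>0$, $q^a<q^b$ componentwise, and $Gq=\sum_{i=1}^Dq_ig_i$ with given profiles $g_i\in H_0^1(\Omega)$.

The optimal control generally has kinks at times that are not known in advance. We ask which order in the maximal time step $k$ can be reached on a grid chosen without regard to these times. First order was proved in [12] and second order in [13, 3]. Runge–Kutta and peer methods of higher order have been studied for smooth solutions [5, 8], and adaptive $hp$ time stepping in [18].

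The best published a priori bound for (1) that we know of is due to Springer and Vexler [19, Corollary 4]. They combine the piecewise linear discontinuous Galerkin method, dG(1), with the variational discretization of Hinze [7] and a quadratic reconstruction of the adjoint state. The resulting control has $L^2$ error $O(|\log k|^{1/2}k^3+h^2)$ under three hypotheses:

- the data are regular (Assumption 1 below);
- the ratios of neighboring time steps are bounded;
- the time intervals containing both active and inactive points have total length $O(k)$, a condition of the type used in [14].

We keep only the first hypothesis and prove the following.

1. The error is $O(k^3+h^2)$, without a logarithm (Theorem 4). This holds on every grid if the terminal condition is used to reconstruct on the last interval. For the unchanged reconstruction of [19], only the ratio of the last two steps must be bounded.
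2. After $\ell$ further solves of the discrete problem with an added linear term, the error is $O(k^{\min\{2\ell+3,\,3+s\}}+h^2)$, provided the $g_i$ lie in the domain of $(-\Delta)^s$ with $s\ge\frac12$ (Theorem 5(a)). The linear term costs a bounded number of spatial solves per time step. One correction gives order $7/2$ under the data hypothesis of [19]. For $g_i\in C_c^\infty(\Omega)$ every order is reached, with no further regularity of $f$, $u_0$ or $u_d$.
3. A second way of computing the linear term gives $O(k^{2\ell+3}+h^2)$ for every $\ell$, with no further regularity of the $g_i$ either (Theorem 5(b)). Its scalar work per time step grows as $k\to0$.

The last two results assume that certain time integrals of the data and the controls are evaluated exactly; see Section 6.

The first result rests on an inequality for clipped functions (Lemma 5). If a function comes close to a bound on many time intervals, its second derivative there is controlled by its third. The divided difference argument behind this is familiar from sublevel set estimates [2]. The reconstruction is that of [9]; see [10] for its superconvergence in the absence of control constraints.

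The other two results use the defect correction principle [20]. Our sweeps are related to deferred correction [4] and to iterated post-processing for smooth ordinary differential equations [15]. Their distinguishing feature is that each sweep gains a power of $k$ from the spatial regularity of the profiles, so that kinks do no harm. The second construction applies the classical ADI iteration [16, 17] to the operator $\partial_t-\Delta$. Rational approximation has been used for other parabolic control problems in [1, 6].

Section 2 contains the assumptions and Section 3 the discretization. Section 4 treats a fixed control and constructs the two corrections. The main theorems are proved in Section 5. Section 6 gives examples and discusses the computational effort.

## 2 Problem formulation and regularity

Let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $Q=L^2(I,\mathbb R^D)$. The operator $A=-\Delta$ has $\operatorname{dom}(A)=H^2(\Omega)\cap V$, $\operatorname{dom}(A^{1/2})=V$ and smallest eigenvalue $\lambda_1>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ in $H$, $(\cdot,\cdot)_I$ and $\|\cdot\|_I$ in $L^2(I,H)$, and $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$ in $Q$. Operator norms between these spaces are also denoted by $\|\cdot\|$.

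Let $Q_{\rm ad}$ be the set of $q\in Q$ satisfying (1c), and let $P_{\rm ad}$ be the pointwise projection onto it. Problem (1) has a unique solution $(\bar q,\bar u)$. In terms of the adjoint state $\bar z$, given by $-\partial_t\bar z+A\bar z=\bar u-u_d$ and $\bar z(T)=0$, it is characterized by

$$\langle\alpha\bar q+G^*\bar z,q-\bar q\rangle_I\ge0\quad\forall q\in Q_{\rm ad},\qquad\text{that is,}\qquad \bar q=P_{\rm ad}(-\alpha^{-1}G^*\bar z). \tag{2}$$

The following hypothesis from [19] is in force throughout.

**Assumption 1** The data satisfy

- $g_1,\dots,g_D\in V$, $u_0\in V$ and $Au_0\in V$;
- $f\in H^1(I,H)\cap C(\bar I,V)$;
- $u_d\in H^2(I,H)\cap H^1(I,\operatorname{dom}(A))$ and $Au_d(T)\in V$.

**Lemma 1** ([19, Lemma 2]) *We have $\bar q\in W^{1,\infty}(I,\mathbb R^D)$ and*

$$\bar u\in H^2(I,H)\cap H^1(I,\operatorname{dom}(A)),\qquad \bar z\in H^3(I,H)\cap H^2(I,\operatorname{dom}(A)).$$

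Constants $C$ may depend on the data of (1), including $\alpha$, on the constant in (3), and on the fixed parameters $s,n,p,\ell,\lambda_*$ introduced below. They do not depend on the time grid or on $h$. We use $k\le T$ without comment.

## 3 Discretization of the problem

### 3.1 Finite elements in space

Let $V_h\subset V$ be a finite element space with $L^2$ projection $\Pi_h$, Ritz projection $R_h$ and discrete negative Laplacian $A_h$. Then $A_hR_h=\Pi_hA$ on $\operatorname{dom}(A)$, and the eigenvalues of $A_h$ are at least $\lambda_1$. We only need

$$\|v-R_hv\|\le Ch^2\|Av\|\qquad\forall v\in\operatorname{dom}(A), \tag{3}$$

which holds for the first order elements on shape regular meshes used in [19].

For the analysis, let $v=S_hF$ solve $\partial_tv+A_hv=\Pi_hF$ with $v(0)=0$. Squaring the equation and integrating gives

$$\|\partial_tS_hF\|_I^2+\|A_hS_hF\|_I^2\le\|F\|_I^2. \tag{4}$$

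The adjoint $S_h^*$ solves the corresponding backward problem. Let $u_h(q)$ be the forward solution with right-hand side $f+Gq$ and initial value $\Pi_hu_0$, and put $z_h(q)=S_h^*(u_h(q)-u_d)$.

The function $u_h(\bar q)-R_h\bar u$ is the forward solution with right-hand side $(1-R_h)\partial_t\bar u$ and initial value $(\Pi_h-R_h)u_0$. Likewise, $z_h(\bar q)-R_h\bar z=S_h^*\big(u_h(\bar q)-\bar u-(1-R_h)\partial_t\bar z\big)$. Hence (3) and Lemma 1 yield

$$\|u_h(\bar q)-\bar u\|_I+\|z_h(\bar q)-\bar z\|_I\le Ch^2. \tag{5}$$

### 3.2 Time stepping and reconstruction

Let $0=t_0<\dots<t_M=T$ be any grid, with $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$ and $k=\max_mk_m$. The space $X_{kh}$ consists of the $V_h$-valued functions that are affine on each $I_m$. We write $v_m^\pm$ for the one-sided limits at $t_m$ and $[v]_m=v_m^+-v_m^-$, and set

$$B(v,\varphi)=\sum_{m=1}^M(\partial_tv,\varphi)_{I_m}+(\nabla v,\nabla\varphi)_I+\sum_{m=1}^{M-1}([v]_m,\varphi_m^+)+(v_0^+,\varphi_0^+).$$

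The *dG solution* with right-hand side $F\in L^2(I,H)$ and initial value $v_0\in V_h$ is the function $v\in X_{kh}$ with

$$B(v,\varphi)=(F,\varphi)_I+(v_0,\varphi_0^+)\qquad\forall\varphi\in X_{kh}.$$

For $v_0=0$ we write $v=S_{kh}F$. The adjoint operator satisfies $B(\varphi,S_{kh}^*F)=(\varphi,F)_I$ and is the dG method run backward from the terminal value zero. Reflection in time therefore turns each forward estimate below into a backward one. On $L^2(I,V_h)$, all solution operators commute with $A_h$, as do all operators acting only on the time variable.

Let $\Pi_k^0$ and $\Pi_k^1$ be the $L^2$ projections onto piecewise constant and piecewise affine functions of time. For continuous $v$ we define piecewise affine functions $P_k^-v$, $P_k^+v$ and a piecewise quadratic function $\pi_kv$. On each $I_m$ all three have the same mean as $v$. They interpolate $v$ at $t_m$, at $t_{m-1}$, and at both endpoints, respectively. If $\mathcal P$ is one of these five projections and $r$ is its degree, the Bramble–Hilbert lemma gives

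$$\|v-\mathcal Pv\|_I\le Ck^j\|\partial_t^jv\|_I,\qquad1\le j\le r+1. \tag{6}$$

The polynomial $\omega(x)=(1-x)(1-3x)$ satisfies $\omega(0)=1$, $\omega(1)=0$ and $\int_0^1\omega=0$. With $x=(t-t_{m-1})/k_m$, the forward and backward reconstructions of a piecewise affine $v$ are

$$\hat v=v-[v]_{m-1}\,\omega(x),\qquad \check v=v+[v]_m\,\omega(1-x)\qquad\text{on }I_m.$$

Here $v_0^-$ is the prescribed initial value and $v_M^+=0$. Both reconstructions are continuous. The forward reconstruction of $P_k^-v$ with initial value $v(0)$ is $\pi_kv$. If $v(T)=0$, so is the backward reconstruction of $P_k^+v$. Integration by parts shows that a dG solution satisfies (cf. [9])

$$\partial_t\hat v+A_hv=\Pi_k^1\Pi_hF,\qquad\hat v(0)=v_0. \tag{7}$$

The next lemma collects standard stability bounds, cf. [11]. We include the proof to show that the grid is unrestricted.

**Lemma 2** *Assertions (i) and (ii) also hold for $S_{kh}^*$, with $\check v$ in place of $\hat v$.*

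*(i) For $v=S_{kh}F$ we have $\|A_hv\|_I\le\|F\|_I$ and*

$$\|v\|_I+\|\Pi_k^0v\|_{L^\infty(I,H)}\le C\|F\|_I,\qquad\|\hat v-v\|_I+\|v-\Pi_k^0v\|_I\le Ck\|F\|_I.$$

*(ii) If $\Pi_k^0F=0$, then $\|S_{kh}F\|_I\le Ck\|F\|_I$.*

*(iii) The dG solution with $F=0$ satisfies $\|v\|_I+\|\hat v-v\|_I\le C\|v_0\|$.*

*Proof* For $v\in X_{kh}$ we have

$$2B(v,v)=2\|\nabla v\|_I^2+\|v_0^+\|^2+\|v_M^-\|^2+\sum_{m=1}^{M-1}\|[v]_m\|^2.$$

Testing with $A_hv$ therefore gives $\|A_hv\|_I\le\|F\|_I$, and (7) gives $\|\partial_t\hat v\|_I\le2\|F\|_I$. Since $\hat v(0)=0$, $v=P_k^-\hat v$ and $\Pi_k^0v=\Pi_k^0\hat v$, the rest of (i) follows from (6).

For (ii), write $(S_{kh}F,\phi)_I=(F,(1-\Pi_k^0)S_{kh}^*\phi)_I$ and apply (i) backward. For (iii), testing with $v$ gives $2\|\nabla v\|_I^2+\sum_{m=0}^{M-1}\|[v]_m\|^2\le\|v_0\|^2$. □

### 3.3 Variational discretization and post-processing

Let $u_{kh}(q)$ be the dG solution with right-hand side $f+Gq$ and initial value $\Pi_hu_0$, and put $z_{kh}(q)=S_{kh}^*(u_{kh}(q)-u_d)$. The discrete problem is

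$$\text{minimize }J_{kh}(q):=J(q,u_{kh}(q))\quad\text{over }q\in Q_{\rm ad}. \tag{8}$$

The gradient of $J_{kh}$ is $\alpha q+G^*z_{kh}(q)$. The linear parts of the affine maps $G^*z_{kh}$ and $G^*z_h$ are the positive semidefinite operators

$$K_{kh}=G^*S_{kh}^*S_{kh}G,\qquad K_h=G^*S_h^*S_hG.$$

Let $\bar q_{kh}$ be the solution of (8), and let $\check z_{kh}$ be the backward reconstruction of $\bar z_{kh}=z_{kh}(\bar q_{kh})$. The post-processed control is

$$\tilde q_{kh}=P_{\rm ad}(-\alpha^{-1}G^*\check z_{kh}). \tag{9}$$

Since $\omega(1-x)$ vanishes at the Radau points $x=0$ and $x=\frac23$, the function $\check z_{kh}$ is the reconstruction of [19] on $I_1,\dots,I_{M-1}$. On $I_M$, that paper continues the polynomial from $I_{M-1}$ instead.

## 4 Error estimates for a fixed control

### 4.1 Supercloseness of the discrete adjoint state

The functions $\eta_u=\bar u-P_k^-\bar u$ and $\eta_z=\bar z-P_k^+\bar z$ have mean zero on every $I_m$. By (6) and Lemma 1,

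$$\|\eta_u\|_I+\|A\eta_z\|_I\le Ck^2,\qquad\|A\eta_u\|_I\le Ck.$$

The first part of the next theorem is a fully discrete variant of the main step in the proof of [19, Theorem 6].

**Theorem 1** *There is $F\in L^2(I,H)$ such that*

$$z_{kh}(\bar q)=R_hP_k^+\bar z+S_{kh}^*F,\qquad\|F\|_I\le C(k^2+h^2),\qquad\|S_{kh}^*F\|_I\le C(k^3+h^2).$$

*Moreover, $\|K_{kh}-K_h\|\le Ck^2$.*

*Proof* For $v\in H^1(I,V_h)$ and $\varphi\in X_{kh}$, integration by parts on each interval gives the usual identity (cf. [21, Chapter 12])

$$B(P_k^-v,\varphi)=(\partial_tv+A_hP_k^-v,\varphi)_I+(v(0),\varphi_0^+). \tag{10}$$

Apply it to $R_h\bar u$, and apply its backward version to $R_h\bar z$. This gives

$$u_{kh}(\bar q)=R_hP_k^-\bar u+\theta,\qquad S_{kh}^*(\bar u-u_d)=R_hP_k^+\bar z+S_{kh}^*F_z. \tag{11}$$

Here $\theta$ is the dG solution with right-hand side $A\eta_u+(1-R_h)\partial_t\bar u$ and initial value $(\Pi_h-R_h)u_0$, and $F_z=A\eta_z-(1-R_h)\partial_t\bar z$. By (3) and Lemma 2(i), (ii),

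$$\|F_z\|_I\le C(k^2+h^2),\qquad\|S_{kh}^*F_z\|_I\le C(k^3+h^2). \tag{12}$$

Next, (11), (3) and Lemma 2 show that

$$e_u:=u_{kh}(\bar q)-\bar u=-\eta_u+A_hS_{kh}R_h\eta_u+\xi,\qquad\|\xi\|_I\le Ch^2.$$

The function $R_h\eta_u$ has mean zero on every $I_m$ and norm at most $C(k^2+h^2)$. Since $A_hS_{kh}$ and $A_hS_{kh}^*$ are contractions, we obtain $\|e_u\|_I\le C(k^2+h^2)$ and

$$\|S_{kh}^*e_u\|_I\le\|S_{kh}^*\eta_u\|_I+\|S_{kh}R_h\eta_u\|_I+Ch^2\le C(k^3+h^2).$$

Thus $F=F_z+e_u$ has the stated properties.

Finally, let $\mathcal E=S_{kh}-S_h$. For $\phi\in L^2(I,H)$ put $\eta=(1-P_k^-)S_h\phi$. Then $\|\eta\|_I\le Ck\|\phi\|_I$ by (4) and (6), and $\mathcal E\phi=-\eta+A_hS_{kh}\eta$ by (10). Lemma 2 gives $\|\mathcal E\|\le Ck$ and $\|S_{kh}^*\mathcal E\|\le Ck^2$. The last assertion follows from

$$S_{kh}^*S_{kh}-S_h^*S_h=S_{kh}^*\mathcal E+(S_{kh}^*\mathcal E)^*-\mathcal E^*\mathcal E.\qquad\square$$

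To pass third order we need a more accurate substitute for $G^*z_{kh}$.

**Definition 1** A family of affine maps $Y\colon Q\to Q$ with linear parts $K$, indexed by the discretization, is an *approximation of order $p$* if

$$|Y(\bar q)-G^*\bar z|_I\le C(k^p+h^2),\qquad\|K-K_{kh}\|\le Ck^2.$$

### 4.2 Approximation by filtered sweeps

Put

$$\Phi=(1+kA_h)^{-1},\qquad\Theta=kA_h\Phi=1-\Phi,\qquad(\mathcal J\rho)(t)=\int_0^t(\rho-\Pi_k^1\rho)\,d\tau.$$

The operators $\Phi$ and $\Theta$ are self-adjoint contractions on $V_h$. The function $\mathcal J\rho$ vanishes at all grid points, so $\|\mathcal J\rho\|_I\le k\|\rho\|_I$.

Let $v$ be the dG solution with data $(F,v_0)$. Starting from $v^0=\hat v$, we perform the sweeps

$$\rho^j=\Pi_hF-\partial_tv^j-A_hv^j,\qquad v^{j+1}=v^j+\Phi\big(\widehat{S_{kh}\rho^j}+\mathcal J\rho^j\big). \tag{13}$$

Fix $n\ge2$. We write $U(q)$ for the result $v^n$ with data $(f+Gq,\Pi_hu_0)$. We write $\mathcal T_-F$ for the result of the time-reflected procedure with right-hand side $F$ and terminal value zero. Define

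$$Y_{\rm sw}(q)=G^*\mathcal T_-(U(q)-u_d).$$

**Theorem 2** *Let $g_1,\dots,g_D\in\operatorname{dom}(A^s)$ with $s\ge\frac12$, and let $n\ge s+2$. Then $Y_{\rm sw}$ is an approximation of order $3+s$.*

The proof needs two lemmas. The first shows that every sweep multiplies the error by $\Theta$, up to a bounded operator. The second shows that powers of $\Theta$ are small on regular profiles.

**Lemma 3** *Let $v_h$ solve $\partial_tv_h+A_hv_h=\Pi_hF$ with $v_h(0)=v_0$. There is an operator $\mathcal M$ on $L^2(I,V_h)$ that commutes with $A_h$, satisfies $\|\mathcal M\|\le C$, and is such that*

$$v_h-v^n=k\,\Theta^{n-1}\mathcal M\,\Phi\rho^0,\qquad\rho^0=(1-\Pi_k^1)\Pi_hF-A_h(\hat v-v).$$

*If $v_0=0$, then $\|\Phi\rho^0\|_I\le C\|F\|_I$.*

*Proof* The formula for $\rho^0$ follows from (7). Its bound follows from $\|\Phi A_h\|\le k^{-1}$ and Lemma 2(i).

Put $\mathcal N\rho=\widehat{S_{kh}\rho}-S_{kh}\rho+\mathcal J\rho$, so that $\|\mathcal N\|\le Ck$. By (7),

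$$(\partial_t+A_h)\big(\widehat{S_{kh}\rho}+\mathcal J\rho\big)=\rho+A_h\mathcal N\rho\qquad\text{for }\rho\in L^2(I,V_h).$$

Consequently

$$\rho^{j+1}=\rho^j-\Phi\rho^j-A_h\Phi\mathcal N\rho^j=\Theta(1-k^{-1}\mathcal N)\rho^j.$$

All iterates belong to $H^1(I,V_h)$ and have initial value $v_0$, so $v_h-v^n=S_h\rho^n$. This is the assertion with $\mathcal M=A_hS_h(1-k^{-1}\mathcal N)^n$, which is bounded by (4). □

**Lemma 4** *For $g\in\operatorname{dom}(A^s)$ and a fixed integer $j\ge s$,*

$$\|\Theta^j\Pi_hg\|\le C(k^s+k^{-1}h^2)\|A^sg\|.$$

*Proof* Let $g'$ be the spectral projection of $g$ onto the eigenvalues of $A$ not exceeding $k^{-1}$. Then

$$\|g-g'\|\le k^s\|A^sg\|,\qquad k^j\|A^jg'\|\le k^s\|A^sg\|,\qquad k^i\|A^ig'\|\le\|g\|\quad(i\ge0).$$

For $v\in\operatorname{dom}(A)$ we have $\Theta\Pi_hv=\Theta\Pi_h(v-R_hv)+k\Phi\Pi_hAv$. Hence, for $i\ge1$,

$$\|\Theta^i\Pi_hv\|\le Ch^2\|Av\|+k\|\Theta^{i-1}\Pi_hAv\|.$$

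Applying this $j$ times gives

$$\|\Theta^j\Pi_hg'\|\le Ch^2\sum_{i=0}^{j-1}k^i\|A^{i+1}g'\|+k^j\|A^jg'\|\le Cjk^{-1}h^2\|g\|+k^s\|A^sg\|.$$

Adding the bound for $g-g'$ completes the proof. □

*Proof of Theorem 2* Let $\gamma$ be the norm of $G^*\Theta^{n-2}\colon L^2(I,V_h)\to Q$. By Lemma 4,

$$\gamma\le C\min\{1,\ k^s+k^{-1}h^2\}. \tag{14}$$

Let $\rho_-(F)$ be the first residual of the backward procedure. The map $\rho_-$ is linear, it commutes with $A_h$ on $L^2(I,V_h)$, and $\|\Phi\rho_-(F)\|_I\le C\|F\|_I$. The backward version of Lemma 3 reads

$$(S_h^*-\mathcal T_-)F=k\,\Theta^{n-1}\mathcal M_-\Phi\rho_-(F). \tag{15}$$

In particular $\|S_h^*-\mathcal T_-\|\le Ck$. By (4) we have $\|\Theta S_h\|\le k$ and $\|\Theta S_h^*\|\le k$, and hence $\|\mathcal T_-\Theta\|\le Ck$.

Now split

$$G^*z_h(q)-Y_{\rm sw}(q)=G^*(S_h^*-\mathcal T_-)(u_h(q)-u_d)+G^*\mathcal T_-(u_h(q)-U(q)). \tag{16}$$

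Let $\rho^0$ be the first residual in the computation of $U(q)$. By Lemma 3, the last term equals $kG^*\Theta^{n-2}(\mathcal T_-\Theta)\mathcal M\Phi\rho^0$. Together with (15), this gives

$$|G^*z_h(q)-Y_{\rm sw}(q)|_I\le C\gamma\big(k\|\Phi\rho_-(u_h(q)-u_d)\|_I+k^2\|\Phi\rho^0\|_I\big). \tag{17}$$

*The linear part.* This corresponds to setting $f$, $u_0$ and $u_d$ to zero in (16). Then $\|\Phi\rho^0\|_I\le C|q|_I$, so the last term of (16) is at most $Ck^2|q|_I$. The first term equals $kG^*\Theta^{n-2}\mathcal M_-\Phi\rho_-(\Theta S_hGq)$ and obeys the same bound. Thus $\|K-K_h\|\le Ck^2$, and Theorem 1 gives $\|K-K_{kh}\|\le Ck^2$.

*The error at $q=\bar q$.* By (11), the reconstruction of $u_{kh}(\bar q)$ differs from $u_{kh}(\bar q)$ by $R_h(\pi_k-P_k^-)\bar u+\hat\theta-\theta$. Lemma 2(i), (iii) gives $\|\hat\theta-\theta\|_I\le C(k^2+h^2)$. Using $A_hR_h=\Pi_hA$ and (6), we find

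$$\|\Phi\rho^0\|_I\le\|(1-\Pi_k^1)(f+G\bar q)\|_I+\|(\pi_k-P_k^-)A\bar u\|_I+k^{-1}\|\hat\theta-\theta\|_I\le C(k+k^{-1}h^2).$$

In the same way, the second identity in (11) and the bound (12) give

$$\|\Phi\rho_-(\bar u-u_d)\|_I\le\|(1-\Pi_k^1)(\bar u-u_d)\|_I+\|(\pi_k-P_k^+)A\bar z\|_I+C\|F_z\|_I\le C(k^2+h^2).$$

By (5), this bound remains valid with $u_h(\bar q)$ in place of $\bar u$. The right-hand side of (17) is therefore at most $C\gamma(k^3+kh^2)$, which by (14) is at most $C(k^{3+s}+h^2)$. Another use of (5) finishes the proof. □

### 4.3 Approximation by an ADI iteration

The sweeps do not reduce error components with eigenvalues far above $k^{-1}$, which is why $s$ enters Theorem 2. These components can be treated with a range of shifts.

Fix $p\ge2$ and $\lambda_*\in(0,\lambda_1]$. Let $\nu$ be the smallest positive integer with $2^{-\nu}\le k^p$. Let $\mu_1,\dots,\mu_N$, with $N=\nu(\nu+1)$, list each of the numbers $2^i\lambda_*$, $0\le i\le\nu$, exactly $\nu$ times. Define

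$$(E_j\rho)(t)=\int_0^te^{-\mu_j(t-\tau)}\rho(\tau)\,d\tau,\qquad\mathcal R_j=\prod_{i=1}^j\frac{A_h-\mu_i}{A_h+\mu_i}\,(1-2\mu_iE_i),\qquad\mathcal R_0=1,$$

and

$$\mathcal T=\sum_{j=1}^N2\mu_j(A_h+\mu_j)^{-1}E_j\mathcal R_{j-1}\Pi_h,\qquad Y_{\rm ADI}(q)=G^*\mathcal T^*\big(R_hu_0+\mathcal T(f+Gq-Au_0)-u_d\big).$$

**Theorem 3** *The map $Y_{\rm ADI}$ is an approximation of order $p$.*

*Proof* From $\partial_tE_j=1-\mu_jE_j$ we obtain

$$(\partial_t+A_h)\,2\mu_j(A_h+\mu_j)^{-1}E_j=1-\frac{A_h-\mu_j}{A_h+\mu_j}(1-2\mu_jE_j).$$

The sum for $(\partial_t+A_h)\mathcal T$ therefore telescopes, and $S_h-\mathcal T=S_h\mathcal R_N\Pi_h$. Each $1-2\mu_jE_j$ is a contraction, because $v=E_j\rho$ satisfies

$$\|\partial_tv-\mu_jv\|_I^2=\|\rho\|_I^2-2\mu_j\|v(T)\|^2.$$

With (4) we get

$$\|S_h-\mathcal T\|\le\sup_{\lambda\ge\lambda_*}\frac1\lambda\prod_{j=1}^N\Big|\frac{\lambda-\mu_j}{\lambda+\mu_j}\Big|\le\frac{2^{-\nu}}{\lambda_*}\le Ck^p.$$

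Indeed, all factors are at most one. If $\lambda\le2^\nu\lambda_*$, at least $\nu$ of them are at most $\frac13$. Otherwise $\lambda^{-1}\le2^{-\nu}/\lambda_*$.

It follows that $\|K-K_h\|\le Ck^p$, and Theorem 1 gives $\|K-K_{kh}\|\le Ck^2$. The function $R_hu_0+S_h(f+G\bar q-Au_0)$ solves the equation of $u_h(\bar q)$ with initial value $R_hu_0$, so it differs from $u_h(\bar q)$ by $O(h^2)$ in $L^2(I,H)$. Thus $|Y_{\rm ADI}(\bar q)-G^*z_h(\bar q)|_I\le C(k^p+h^2)$, and (5) completes the proof. □

## 5 Error analysis for the constrained problem

### 5.1 Third order without a condition on the active set

**Theorem 4** *Under Assumption 1 and (3), the control (9) satisfies, on every time grid,*

$$|\tilde q_{kh}-\bar q|_I+\|\check z_{kh}-\bar z\|_I\le C(k^3+h^2).$$

*If $M\ge2$ and $k_M\le\kappa k_{M-1}$, the same estimate holds for the reconstruction and the post-processed control of [19], with $C$ depending also on $\kappa$.*

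The following inequality replaces the hypothesis on the active set.

**Lemma 5** *Let $a<b$ and $P(x)=\max\{a,\min\{b,x\}\}$. For every $w\in W^{3,1}(I)$ and every time grid,*

$$\sum_{m=1}^M\Big|\int_{I_m}\big(P(w)-P(P_k^+w)\big)\,dt\Big|\le68\,k^3\big(\|w''\|_{L^\infty(I)}+\|w'''\|_{L^1(I)}\big).$$

*Proof* We have $P(x)=a+(x-a)_+-(x-b)_+$, and $P_k^+$ preserves constants. It therefore suffices to prove the bound for $x\mapsto x_+$, with 34 in place of 68.

Put $\beta_m=\max_{\bar I_m}|w''|$. Subtracting from $w$ its linear Taylor polynomial at $t_{m-1}$ leaves a remainder $y$ with $|y|\le\frac12k_m^2\beta_m$ and $|P_k^+y|\le\frac13k_m^2\beta_m$ on $I_m$. Hence

$$|w-P_k^+w|\le k_m^2\beta_m\quad\text{on }I_m.$$

Call $I_m$ *critical* if there is $\tau_m\in\bar I_m$ with $|w(\tau_m)|\le k_m^2\beta_m$. On a noncritical interval, $w$ and $P_k^+w$ have the same constant sign. They also have the same mean, so this interval contributes nothing to the sum. A critical interval contributes at most $k^2k_m\beta_m$.

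Go through the critical intervals from left to right and collect them in groups. Close a group as soon as its total length exceeds $16k$, so that this length is at most $17k$. At most one group remains unclosed, and it contributes at most $16k^3\|w''\|_{L^\infty(I)}$.

Consider a closed group. Let $\Gamma$ be the smallest closed interval containing it, and put $\beta=\max_\Gamma|w''|$. Let $x_1$ and $x_3$ be the smallest and the largest of its points $\tau_m$. Some point $x_2$ among its $\tau_m$ has distance greater than $3k$ from both. Otherwise the group would be covered by two intervals of length $8k$.

Since $|w(x_i)|\le k^2\beta$, the mean value theorem for divided differences provides $\xi\in\Gamma$ with

$$|w''(\xi)|=2\,|w[x_1,x_2,x_3]|\le\frac2{6k}\cdot2\cdot\frac{2k^2\beta}{3k}=\frac49\beta.$$

Therefore $\beta\le\frac49\beta+\int_\Gamma|w'''|$, and so $\beta\le2\int_\Gamma|w'''|$. The group thus contributes at most $34k^3\int_\Gamma|w'''|$. The intervals $\Gamma$ of different groups have disjoint interiors, and summation proves the claim. □

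**Lemma 6** *The auxiliary control $q^\circ=P_{\rm ad}(-\alpha^{-1}G^*P_k^+\bar z)$ satisfies*

$$\|S_{kh}G(\bar q-q^\circ)\|_I\le Ck^3.$$

*Proof* By (2) and (6), $|\bar q-q^\circ|_I\le Ck^2$. For $\phi\in L^2(I,H)$ put $v=S_{kh}^*\phi$. Then

$$(S_{kh}G(\bar q-q^\circ),\phi)_I=\langle\bar q-q^\circ,G^*(v-\Pi_k^0v)\rangle_I+\langle\bar q-q^\circ,G^*\Pi_k^0v\rangle_I.$$

By Lemma 2(i), the first term is at most $Ck^3\|\phi\|_I$, and the second is at most

$$C\|\phi\|_I\sum_{i=1}^D\sum_{m=1}^M\Big|\int_{I_m}(\bar q_i-q_i^\circ)\,dt\Big|.$$

The components of $-\alpha^{-1}G^*\bar z$ belong to $H^3(I)$, so Lemma 5 bounds the double sum by $Ck^3$. □

*Proof of Theorem 4* Put $\varepsilon=k^3+h^2$ and $e=\bar q_{kh}-q^\circ$. The optimality of $\bar q_{kh}$ and the definition of $q^\circ$ give

$$\langle\alpha\bar q_{kh}+G^*\bar z_{kh},e\rangle_I\le0\le\langle\alpha q^\circ+G^*P_k^+\bar z,e\rangle_I.$$

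Since $G^*\bar z_{kh}=G^*z_{kh}(q^\circ)+K_{kh}e$ and $K_{kh}$ is positive semidefinite, we obtain

$$\alpha|e|_I\le\|G\|\,\|z_{kh}(q^\circ)-P_k^+\bar z\|_I.$$

With $F$ from Theorem 1,

$$z_{kh}(q^\circ)-P_k^+\bar z=(R_h-1)P_k^+\bar z+S_{kh}^*F+S_{kh}^*S_{kh}G(q^\circ-\bar q).$$

The three terms are $O(\varepsilon)$ by (3), Theorem 1 and Lemma 6. Hence $|e|_I\le C\varepsilon$, and Lemma 6 gives $\|S_{kh}G(\bar q_{kh}-\bar q)\|_I\le C\varepsilon$.

Now consider

$$\vartheta:=\bar z_{kh}-R_hP_k^+\bar z=S_{kh}^*\big(F+S_{kh}G(\bar q_{kh}-\bar q)\big).$$

We have $\|\vartheta\|_I\le C\varepsilon$, and Lemma 2(i) gives

$$\|\check\vartheta-\vartheta\|_I\le Ck(k^2+h^2+\varepsilon)\le C\varepsilon.$$

This step needs no stability of the reconstruction on general elements of $X_{kh}$, and hence no condition on the grid. Since

$$\check z_{kh}-\bar z=\check\vartheta+(R_h-1)\pi_k\bar z+(\pi_k\bar z-\bar z),$$

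the bounds (3) and (6) yield $\|\check z_{kh}-\bar z\|_I\le C\varepsilon$. The estimate for the control follows because $P_{\rm ad}$ is nonexpansive.

For the reconstruction of [19], only $I_M$ remains. Let $y$ be the quadratic polynomial that equals $\check z_{kh}$ on $I_{M-1}$. Let $\zeta$ be the best quadratic $L^2$ approximation of $\bar z$ on $I_{M-1}\cup I_M$, whose error there is $O(k^3)$. Equivalence of norms on quadratic polynomials gives

$$\|y-\zeta\|_{I_M}\le C(\kappa)\|y-\zeta\|_{I_{M-1}}\le C\varepsilon.$$

Thus $\|y-\bar z\|_{I_M}\le C\varepsilon$. □

### 5.2 Higher order on the same grid

Let $Y$ be one of the maps of Section 4. Starting from $q^0=\tilde q_{kh}$, we define

$$\delta^j=Y(q^j)-G^*z_{kh}(q^j),\qquad q^{j+1}=\operatorname*{arg\,min}_{q\in Q_{\rm ad}}\big\{J_{kh}(q)+\langle\delta^j,q\rangle_I\big\}. \tag{18}$$

Each of these problems has a unique solution. It has the same grid, constraints and Hessian $\alpha+K_{kh}$ as (8).

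**Theorem 5** *Let Assumption 1 and (3) hold, and let $\ell\ge1$. The following estimates are valid on every time grid.*

*(a) Suppose that $g_1,\dots,g_D\in\operatorname{dom}(A^s)$ with $s\ge\frac12$, and take $Y=Y_{\rm sw}$ with $n\ge s+2$. Then*

$$|q^\ell-\bar q|_I\le C\big(k^{\min\{2\ell+3,\ 3+s\}}+h^2\big).$$

*In particular, Assumption 1 alone gives $|q^1-\bar q|_I\le C(k^{7/2}+h^2)$ with $n=3$.*

*(b) Take $Y=Y_{\rm ADI}$ with $p=2\ell+3$. Then*

$$|q^\ell-\bar q|_I\le C\big(k^{2\ell+3}+h^2\big).$$

*Proof* Let $Y$ be any approximation of order $p$, with linear part $K$, and put $e^j=q^j-\bar q$. Since $Y$ and $z_{kh}$ are affine,

$$G^*z_{kh}(q^{j+1})+\delta^j=Y(\bar q)+K_{kh}e^{j+1}+(K-K_{kh})e^j.$$

Test the optimality condition of (18) with $\bar q$, test (2) with $q^{j+1}$, and add. This gives

$$\alpha|e^{j+1}|_I^2+\langle K_{kh}e^{j+1},e^{j+1}\rangle_I\le\big\langle G^*\bar z-Y(\bar q)-(K-K_{kh})e^j,\ e^{j+1}\big\rangle_I.$$

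By Definition 1,

$$|e^{j+1}|_I\le C(k^p+h^2)+Ck^2|e^j|_I.$$

Theorem 4 gives $|e^0|_I\le C(k^3+h^2)$. By induction,

$$|e^\ell|_I\le C\big(k^{\min\{2\ell+3,\ p\}}+h^2\big).$$

Parts (a) and (b) now follow from Theorems 2 and 3. □

## 6 Examples and computational effort

**Examples.** Let $D=1$, and let $g_1$ be a normalized eigenfunction of $A$ with eigenvalue $\lambda$. For any smooth $w$ with $w(T)=0$, choose

$$u_0=0,\qquad f=-P_{\rm ad}(w)\,g_1,\qquad u_d=-\alpha(w'-\lambda w)\,g_1.$$

Then Assumption 1 holds, and the solution is $\bar u=0$, $\bar z=-\alpha wg_1$, $\bar q=P_{\rm ad}(w)$.

First take $T=1$ and $w=q^b+e^{-1/t}\sin(1/t)$ near $t=0$. On uniform grids, the number of intervals containing both active and inactive points tends to infinity as $k\to0$. The active set hypothesis of [19] therefore fails, while Theorems 4 and 5 apply.

Next take $w=(T-t)^3$, with both bounds at distance at least $\sigma>0$ from the range of $w$. A monic cubic has modulus at least $(k/12)^3$ on at least half of any interval of length $k$. Hence every piecewise quadratic $y$ on a uniform grid satisfies

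$$|P_{\rm ad}(y)-\bar q|_I\ge\sqrt{T/2}\,\min\{\sigma,(k/12)^3\}.$$

The order three in Theorem 4 is thus sharp. We do not claim sharpness for Theorem 5.

**Effort for the sweeps.** One evaluation of $Y_{\rm sw}$ contains $2(n+1)$ dG(1) solves. By induction, each function arising in (13) is, on $I_m$, the sum of two parts:

- a polynomial of bounded degree with coefficients in $V_h$;
- a bounded number of terms $\psi(\Phi)\Pi_h\mathcal F$, where $\psi$ is a polynomial and $\mathcal F$ is $f+Gq$, $u_d$, or a repeated time integral of one of them on $I_m$.

The first part requires only finitely many moments of $f+Gq$ and $u_d$ on each interval. After applying $G^*$, the second part reduces to scalar functions $(\mathcal F(t),\psi(\Phi)\Pi_hg_i)$, in which the spatial vectors can be precomputed. For fixed $n$ and $D$, an evaluation therefore takes $O(M)$ spatial solves. If $f$ and $u_d$ are piecewise polynomial in time, so are all the controls $q^j$.

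**Effort for the ADI iteration.** The operator $\mathcal T$ is a sum of $N$ products of a rational function $r_j(A_h)\Pi_h$ and a scalar convolution. Apart from $R_hu_0$, evaluating $Y_{\rm ADI}$ requires only the vectors $r_j(A_h)\Pi_hg_i$ and $r_{j'}(A_h)r_j(A_h)\Pi_hg_i$. They are computed once, by $O(DN^2)=O(|\log k|^4)$ shifted elliptic solves. The remaining work consists of inner products with the data and scalar convolutions with exponentials, whose number grows with $N$.

In both constructions the time integrals are available in closed form when the data are piecewise polynomial in time. As in any variational discretization, the points where a control meets its bounds must be located. For general data the integrals must be computed by quadrature. An error of norm $\epsilon$ in $\delta^j$ changes $q^{j+1}$ by at most $\epsilon/\alpha$, so it suffices to compute $\delta^j$ to the target accuracy. We make no claim about the cost of this quadrature under Assumption 1 alone.
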